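# Joint Learning in the Agnostic Gaussian Index Model: A Proper Approximation Scheme for Irregular Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression by predictors $x\mapsto f(W^\top x)$ when the inputs are Gaussian, the labels are arbitrary, and both the link $f$ and the directions $W$ must be learned. For a single index with an unknown monotone link, error $C\cdot\mathrm{OPT}+\varepsilon$ was known to be attainable in polynomial time, for some constant $C$. We remove the monotonicity and lower the constant to $1+\mu$, for any fixed $\mu>0$. The link may be any function with a bounded number of monotone pieces, with no condition on its continuity, location or Hermite coefficients. The learner is proper: it returns a predictor of the same class. The same algorithm gives proper polynomial-time approximation schemes for clipped ReLU networks of any fixed architecture, with arbitrary weights and biases, and for Boolean functions of a fixed number of halfspaces. The proof rests on a correlation inequality: once the link is refitted, the residual has constant correlation with the unexplained part of the best predictor, unless the current directions are already nearly optimal.

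## 1 Introduction

Index models are a basic setting for the study of feature learning. Their predictors read

$$x\longmapsto f(W^\top x),$$

where $x\in\mathbb R^d$, the matrix $W\in\mathbb R^{d\times K}$ has few columns, and $f$ is a link function. In the agnostic setting the labels need not follow the model, and the learner competes with the smallest error $\mathrm{OPT}$ in the class. With Gaussian inputs, error $\mathrm{OPT}+\varepsilon$ is attainable for halfspaces and functions of halfspaces with running time $d^{\mathrm{poly}(1/\varepsilon)}$ in the dimension [1, 2, 3]. Statistical query algorithms cannot avoid such an exponent [4]. Running time polynomial in both $d$ and $1/\varepsilon$ therefore calls for a multiplicative guarantee.

Such guarantees have been obtained one family of links at a time. Homogeneous halfspaces admit a constant factor [5] and a polynomial-time approximation scheme [6], which can be made proper [2]. Constant factors are known for halfspaces with a bias [7, 8], for a ReLU with a bias [9], and for a known monotone link [10]. Wang, Zarifis, Diakonikolas and Diakonikolas obtained a constant factor for an *unknown* monotone link [11]. Their earlier result on non-monotone links requires the link to be known, and its factor depends on the link [12].

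Less is known with several indices. ReLU networks of fixed size without biases are learnable from noiseless labels [13]. Iterative subspace methods tolerate noise [14, 15] and reach error $K\,\tilde O(\mathrm{OPT})+\varepsilon$ for intersections of $K$ halfspaces. Recently, Diakonikolas, Iakovidis, Kane and Ma gave a *quasi-polynomial* approximation scheme, based on boosting, for multi-index classes with low-degree sandwiching polynomials [16].

To our knowledge, no polynomial-time constant-factor guarantee was available for an unknown link that merely increases and then decreases. Such a link can be the indicator of a very short interval, or of an interval far in the tail. Almost none of its variance then lies in low Hermite degrees, and noise much smaller than the signal can erase that part.

Our approach shares its relaxed link with the analysis of Pillaud-Vivien and Schertzer [17], developed for the well-specified population gradient flow. They show that a link learned jointly with the direction relaxes to a conditional expectation of the target. After this relaxation the signal has a definite sign, and the traps created by a fixed link disappear. They call this the *positivity principle*. The relaxed link also underlies the two-timescale analysis of [18].

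We prove a correlation inequality resembling this principle for arbitrary labels, in a form that is invariant under rescaling of the link. We then turn it into a direction of progress by means of a randomly trimmed Hermite tensor. The outcome is a proper $(1+\mu)$-approximation in polynomial time for all links with a bounded number of monotone pieces, and for their multi-index analogues. To our knowledge, this factor is new even for monotone links and for one halfspace with a bias. The exponents in the running time are large, and [2, 11] remain faster in the cases they cover.

## 2 Problem Setup

We observe independent copies of $(X,Y)$, where $X\sim\mathcal N(0,I_d)$ and $Y\in[-1,1]$. The conditional law of $Y$ given $X$ is arbitrary. We write $\gamma$ for the standard Gaussian measure on any Euclidean space, and $h_j$ for the orthonormal Hermite polynomials. Running times count operations on real numbers.

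**Function space.** Call a Borel set *elementary* if it is convex or has a convex complement. Fix integers $K\le d$ and $p\ge1$. We consider any nonempty class $\mathcal F$ of links $f:\mathbb R^K\to[-1,1]$ with two properties.

- **(A1)** If $f\in\mathcal F$, then $z\mapsto f(Mz+b)$ belongs to $\mathcal F$ for all $M\in\mathbb R^{K\times K}$ and $b\in\mathbb R^K$.
- **(A2)** For all $f\in\mathcal F$ and $t\in\mathbb R$, each of $\{f>t\}$ and $\{f\le t\}$ is a disjoint union of at most $p$ elementary sets.

**Model classes.** Three families are of particular interest.

1. *Piecewise monotone links.* Here $K=1$, and $\mathbb R$ splits into at most $p$ intervals on each of which $f$ is monotone. The intervals depend on $f$, and jumps are allowed.
2. *Functions of halfspaces.* Here $f(z)=g(\operatorname{sign}(Mz+b))$, where $g$ ranges over a given set of maps $\{\pm1\}^K\to\{\pm1\}$. One may take $p=2^K$, and $p=1$ for intersections. For labels in $\{\pm1\}$, the square loss is four times the classification error.
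3. *ReLU networks.* Fix a fully connected architecture of any depth, with $K$ units in the first hidden layer and $\mathsf m$ hidden units in all. Weights and biases are arbitrary, and the output is clipped to $[-1,1]$. Before clipping, the network is affine on each of its convex activation regions, so $p=2^{\mathsf m}$ works.

**Profile loss.** For a subspace $U\subset\mathbb R^d$ of dimension at most $K$, set

$$\mathcal L(f,W)=\mathbb E\big[(Y-f(W^\top X))^2\big],\qquad \mathcal L(U)=\inf_{f\in\mathcal F,\ \operatorname{col}(W)\subset U}\mathcal L(f,W),\qquad \mathrm{OPT}=\inf_U\mathcal L(U).$$

Given an accuracy $\varepsilon$, we fix for the analysis a pair $(\varphi^\star,W^\star)$ with $\varphi^\star\in\mathcal F$ and loss $\mathcal L^\star\le\mathrm{OPT}+\varepsilon$. By (A1), we may take the columns of $W^\star$ orthonormal.

**Learning objective.** Some bound on oscillation is needed, since periodic links are hard to learn under lattice assumptions [19]. We ask whether it is enough.

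> *Can one approach $\mathrm{OPT}$ within a constant factor, in time polynomial in $d$ and $1/\varepsilon$, knowing only the number of pieces of the link? How small can the factor be?*

## 3 Joint Search Dynamics

**The relaxed link.** Consider first $K=1$ and $Y=\varphi^\star(\langle w^\star,X\rangle)$, with $\varphi^\star=\sum_j a_j^\star h_j$. In [17], the coefficients of the learned link relax to $a_j^\star m^j$, where $m=\langle w,w^\star\rangle$. The drift of $m$ then becomes $(1-m^2)\sum_j j(a_j^\star)^2m^{2j-1}$, in which all terms have the same sign. The next lemma replaces this computation when the labels are arbitrary.

**Lemma 1 (Decoupling).** *Let $Y,F$ be bounded random variables and $J$ any random variable. Given $J$, let $F^\circ$ have the same law as $F$ and be independent of $Y$. Put $R^\star=F-\mathbb E[F\mid J]$ and $R=Y-\hat f(J)$, for any bounded function $\hat f$. Then*

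$$\mathbb E(Y-F^\circ)^2-\mathbb E(Y-F)^2=2\,\mathbb E[RR^\star],\qquad \mathbb E(Y-F^\circ)^2\ge \mathbb E\operatorname{Var}(Y\mid J)+\mathbb E[(R^\star)^2].$$

To interpret it, let $\Pi$ be the projection on $U$ and $X_\perp=X-\Pi X$. Take $J=\Pi X$, $F=\varphi^\star(W^{\star\top}X)$, and the relaxed link $\hat f=\mathbb E[Y\mid J]$. We obtain $F^\circ$ by resampling $X_\perp$. For each resampled value, $F^\circ$ is a predictor of the class with directions in $U$, so $\mathbb E(Y-F^\circ)^2\ge\mathcal L(U)$. Hence, for $\mu\le1$,

$$\mathcal L(U)>(1+\mu)\mathcal L^\star\quad\Longrightarrow\quad \mathbb E[RR^\star]\ \ge\ \frac\mu4\Big(\mathbb E[R^2]+\mathbb E[(R^\star)^2]\Big).\tag{1}$$

This resembles the positivity principle of [17]. In the noiseless single-index case, $\mathbb E[RR^\star]=\sum_j(a_j^\star)^2(1-m^{2j})$. Inequality (1) is *relative*: the correlation is of order $\mu$ however small the residuals are. This requires the link to be refitted, since otherwise $\mathbb E[R^2]$ contains an uncontrolled bias.

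**Hermite tensors.** For $x\in U^\perp$, let $H_j(x)$ be the symmetric tensor on $U^\perp$ with $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for all unit vectors $v$. For instance, $H_2(x)=(xx^\top-I)/\sqrt2$. Write $H^\ell=(H_1,\dots,H_\ell)$, with the Euclidean norm $\|\cdot\|$. We use three standard properties:

- For every $\Theta$, the polynomial $\langle H^\ell(x),\Theta\rangle$ has $L^2(\gamma)$ norm at most $\|\Theta\|$.
- Restricting $H^\ell(x)$ to a subspace gives the Hermite tensors of the projection of $x$.
- $\mathbb E_\gamma\|H^\ell\|^4\le C_\ell\, d^{2\ell}$.

**Choosing a direction.** Constants $c,C>0$ depend only on $K,p,\mu$, and $O(\cdot)$ hides absolute constants. Set

$$\eta=\mu/16,\qquad \beta=\eta^2/p,\qquad N=\lceil C\varepsilon^{-4}\rceil,\qquad n=\lceil Cd^{2k}/\varepsilon\rceil,$$

where $k=O(K^4\beta^{-4})$ is the even integer given by Lemma 4 in the Appendix. Choose an orthonormal basis of $U$, and cut each axis into $N$ intervals of equal Gaussian measure. From now on, $J$ denotes the product cell containing $\Pi X$.

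With probability $1/2$, the direction $\hat v$ is a uniform unit vector of $U$. Otherwise it is computed as follows.

1. *Learn the link.* From $\lceil16N^K/\varepsilon\rceil$ samples, let $\hat f(j)$ be the average label in cell $j$, or $0$ if the cell is empty. Put $R=Y-\hat f(J)$. Define $A_s=\{R>s\}$ for $s>0$ and $A_s=\{R\le s\}$ for $s<0$.
2. *Select a cell and a level.* Draw a fresh sample and an independent level $s$ with density $|s|/4$ on $[-2,2]$. Repeat until $A_s$ occurs, and keep this level $s$ and the cell $j$ of the sample. Then collect $n$ fresh samples from the event $\{J=j\}\cap A_s$, and let $x_1,\dots,x_n$ be their components in $U^\perp$.
3. *Trim.* Draw $\ell\in\{2,k\}$ and $q\in[0,1]$ uniformly. For weights $\omega\in[0,1]^n$, put
$$|\omega|=\frac1n\sum_i\omega_i,\qquad T(\omega)=\frac1n\sum_i\omega_iH^\ell(x_i).$$
Minimize $\|T(\omega)\|$ subject to $|\omega|=q$, up to additive error $1$. This is a convex program.
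4. *Contract.* Flatten each tensor of $T(\omega)$ along its first index, and concatenate the results into a matrix $\mathbf T$. Return $\hat v=\mathbf Tg/|\mathbf Tg|$, where $g$ is a standard Gaussian vector.

The procedure receives a batch of $Cd^{2k}\varepsilon^{-4K-2}$ samples. If the batch runs out or an operation is undefined, it returns an arbitrary unit vector.

**Moving the directions.** A *run* starts from $W_0=0\in\mathbb R^{d\times K}$ and $S_0=I_K$. At time $t$ it computes $\hat v_t$ from $U_t=\operatorname{col}(W_t)$ and sets

$$W_{t+1}=W_t+\hat v_t\,(S_t\xi_t)^\top,\qquad S_{t+1}=S_t\,\Xi_t,\tag{2}$$

where $\xi_t\in\mathbb R^K$ and $\Xi_t\in\mathbb R^{K\times K}$ have independent standard Gaussian entries. The matrix $S_t$ is a guess at the size and shape of the error $W^\star-W_t$. A run lasts $t_{\max}=\lceil C\log(1/\varepsilon)\rceil$ rounds. The algorithm performs polynomially many runs and lists all the subspaces visited.

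## 4 Approximation Guarantees for the Joint Search

**Local descent under noise.** We first explain why the gradient step of [17] must be replaced. Arbitrarily small misspecification brings traps back, even with a fully relaxed link.

**Proposition 1.** *Let $\varphi(z)=\frac12\mathbf 1\{|z|\le1\}$ and $Y=\varphi(X_1)+\lambda\operatorname{sign}(X_2)$, with $0<\lambda\le1/2$. For links with two monotone pieces, $\mathrm{OPT}\le\lambda^2$. Yet $e_2$ is a strict local minimizer of $w\mapsto\min_{f\in L^2(\gamma)}\mathcal L(f,w)$ on the sphere, with value greater than $1/20$.*

### 4.1 Main theorem: a proper approximation scheme

**Theorem 1.** *Fix $K,p\ge1$ and $\mu\in(0,1]$. There are $k=O(K^4p^4\mu^{-8})$ and $C=C(K,p,\mu)$ such that the following holds for all $d\ge K$, all $\varepsilon,\delta\in(0,1/2)$, every law of $(X,Y)$ as in Section 2, and every class $\mathcal F$ satisfying (A1) and (A2).*

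*The joint search uses at most $Cd^{2k}\varepsilon^{-4K-3}\log(1/\delta)$ samples and $d^{O(k)}\varepsilon^{-C}\log(1/\delta)$ operations. It returns at most $\varepsilon^{-C}\log(1/\delta)$ subspaces of dimension at most $K$. With probability at least $1-\delta$, one of them satisfies*

$$\mathcal L(U)\le(1+\mu)\,\mathrm{OPT}+\varepsilon .$$

The search knows only $K$ and $p$, and never uses the class $\mathcal F$ itself. What remains is a regression problem in dimension $K$, which Section 5 solves for our three families.

**Theorem 2.** *Fix $\mu\in(0,1]$ and one of the model classes of Section 2. There is an algorithm that runs in time $d^{O(k)}(\varepsilon^{-1}\log(1/\delta))^{C}$, with $C$ depending only on $\mu$ and the class, and returns $f\in\mathcal F$ and $W\in\mathbb R^{d\times K}$ such that, with probability at least $1-\delta$,*

$$\mathcal L(f,W)\le(1+\mu)\,\mathrm{OPT}+\varepsilon .$$

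**Case $K=1$.** Theorem 2 answers the question of Section 2: every factor greater than $1$ is attainable. Neither the factor nor the running time involves a Lipschitz constant, a bias or an information exponent.

**Case $K\ge2$.** The output is an intersection of $K$ halfspaces when the class consists of such intersections, and a network of the given architecture when the class consists of networks. No conditioning assumption is made on the weights.

**Dependence on $\mu$.** Taking $\mu=\varepsilon$ gives additive error $O(\varepsilon)$. For one halfspace, this has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ [4]. In that model, the exponent of $d$ must therefore grow polynomially in $1/\mu$, and the factor $1$ is out of reach in polynomial time.

### 4.2 Description of a round and outline of the proof

Suppose that $U_t$ is not yet nearly optimal. Each of the following phases succeeds with constant probability.

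(i) **Phase I: positivity.** Step 1 restores a discretized form of (1). Decomposing both residuals into level sets shows that the law selected in Step 2 gives abnormal mass to an elementary set. This set depends only on the missing directions. Conditioning on cells and on label ranges is borrowed from [14, 15], and thresholding a residual from [13].

(ii) **Phase II: trimming.** The selected event may be very rare, so outliers may dominate its moments. The points of the elementary set, however, have controlled moments under every reweighting. This is resilience in the sense of [20]. An exchange argument, in the spirit of list-decodable estimation [21, 22], shows that trimming keeps most of these points. Drawing the mass $q$ uniformly makes this work without knowing the scale of the moments.

(iii) **Phase III: contraction.** Once $\hat v_t$ has constant correlation with the error, update (2) shrinks a regularized determinant of the error by a constant factor.

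Only $C\log(1/\varepsilon)$ contractions are possible, so a run succeeds with probability $\varepsilon^{C}$. The device of paying a constant probability at each of logarithmically many steps is also used in [11].

## 5 Fitting the Link Within the Class

For each listed subspace $U$, choose $O\in\mathbb R^{d\times K}$ with orthonormal columns whose span contains $U$. By (A1), $\inf_{f\in\mathcal F}\mathcal L(f,O)\le\mathcal L(U)$. We approach this infimum within $\varepsilon$, with confidence $1-\delta$, in time polynomial in $\varepsilon^{-1}\log(1/\delta)$ once the inputs are projected.

**Piecewise monotone links.** Use step functions on the $N$ intervals of equal Gaussian measure, with values on a grid of mesh $c\varepsilon$, whose sequence of values splits into at most $p$ monotone runs. These functions belong to $\mathcal F$. By Lemma 2 and (4) below, they approximate every link of $\mathcal F$ within a small multiple of $\varepsilon$ in $L^1(\gamma)$. There are $\exp(CN\log(1/\varepsilon))$ of them, so Hoeffding's inequality gives uniform convergence. Dynamic programming finds the empirical minimizer, with a state recording the interval, the value, the number of runs and the current orientation.

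**Functions of halfspaces.** The class has bounded VC dimension. A sample in $\mathbb R^K$ has polynomially many halfspace dichotomies, and we enumerate all $K$-tuples of them together with all choices of $g$.

**ReLU networks.** The class has bounded pseudo-dimension [23] and a fixed number of parameters. For each sample point and activation pattern, the pre-activations and the output shifted by $\pm1$ are polynomials of bounded degree in the parameters. On each sign condition of this family, the empirical loss is one polynomial of bounded degree. With a fixed number of variables and bounded degree, all realizable sign conditions can be listed in polynomial time, with a point in each [24, Chapter 13]. Testing a grid of loss levels on each sign condition gives an approximate empirical minimizer.

**Unbounded labels.** For the first and third classes, the assumption $\mathbb EY^4\le1$ suffices, and the competitors may be unbounded. Clip labels and links at $\pm1/\varepsilon$. This does not increase the loss of any competitor, and it moves $Y$ by at most $\varepsilon$ in $L^2$. After rescaling, Theorem 2 with accuracy $\varepsilon^3$ gives error $(1+\mu)\mathrm{OPT}+O(\varepsilon)$.

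## 6 Conclusion and Outlook

Refitting the link removes traps in the well-specified model. We have shown that with arbitrary labels it still yields a correlation inequality free of any scale, and that this is enough for a proper approximation scheme. The only information needed on the link is the complexity of its level sets.

The result concerns polynomial-time solvability, and the algorithm is not practical. The exponent of $1/\varepsilon$ in the sample size of the search does not depend on $\mu$, but the exponent in the running time does. Removing this dependence, and finding the optimal exponent of $d$, remain open. The proof also uses the independence of $\Pi X$ and $X_\perp$, so other input laws would require a substitute for the resampling in Section 3.

# Appendix

The proofs follow the order of the main text.

- Section A collects three facts about elementary sets under the Gaussian measure.
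- Section B proves Lemma 1 and analyzes the trimming step.
- Section C proves Proposition 1 and Theorems 1 and 2.

Unnumbered constants $c,C$ depend only on $K,p,\mu$ and may differ between occurrences. We write $\Pi_V$ for the orthogonal projection on $V$.

## A Problem Setup

Ball [25] proved that a convex body in dimension at most $K$ has Gaussian surface area at most $4K^{1/4}$. The inner and outer parallel sets of a convex set are convex. Integrating over them gives, for every elementary set $B$ and $u>0$,

$$\gamma\{z:\operatorname{dist}(z,\partial B)\le u\}\le 8K^{1/4}u.\tag{3}$$

**Lemma 2.** *Let $f\in\mathcal F$, let $Z\sim\mathcal N(0,I_K)$, and let $Z'$ be any random vector on the same probability space. Then $\mathbb E|f(Z)-f(Z')|\le C\sqrt{\mathbb E|Z-Z'|}$.*

*Proof.* We have $|f(Z)-f(Z')|=\int_{-1}^1|\mathbf 1\{f(Z)>t\}-\mathbf 1\{f(Z')>t\}|\,dt$. If an elementary set contains exactly one of $Z,Z'$, then either $|Z-Z'|>u$ or $Z$ lies within distance $u$ of its boundary. By (A2) and (3), the expectation is at most $2p\,(8K^{1/4}u+\mathbb E|Z-Z'|/u)$. Optimize over $u$. ∎

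Let $\bar X=\mathbb E[\Pi X\mid J]$ be the center of the cell. Then

$$\mathbb E|\Pi X-\bar X|\le 6K/\sqrt N.\tag{4}$$

Indeed, on one axis the bounded intervals have total length at most $2\sqrt N$ by Chebyshev's inequality, and each has measure $1/N$. Each of the two unbounded intervals contributes at most $2/\sqrt N$ by Cauchy–Schwarz.

The next bound does not deteriorate when the set is thin.

**Lemma 3.** *Let $B$ be elementary in dimension at most $K$, with $\gamma(B)>0$ and $r=\operatorname{dist}(0,B)$. For $Z\sim\gamma$ and $\ell\le k$,*
$$\mathbb E\big[(1+|Z|)^{2\ell}\mid Z\in B\big]\le C(1+r)^{2\ell}.$$

*Proof.* Pick $z_0\in B$ with $|z_0|\le r+1$. It suffices to show that

$$\mathbb E[e^{|Z|^2/5}\mid Z\in B]\le Ce^{|z_0|^2},\tag{5}$$

since then $\mathbb P(|Z|^2>5|z_0|^2+5u\mid Z\in B)\le Ce^{-u}$ for all $u\ge0$.

If $B$ is convex, the map $z\mapsto(z+z_0)/2$ sends $B$ into itself and has Jacobian at least $2^{-K}$. When $|z|\ge2|z_0|$, the image of $z$ has norm at most $3|z|/4$. Hence

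$$\gamma(B)\ge2^{-K}\int_{B\cap\{|z|\ge2|z_0|\}}e^{7|z|^2/32}\,d\gamma(z).$$

On the rest of $B$ we have $e^{|z|^2/5}\le e^{|z_0|^2}$, and (5) follows.

If the complement of $B$ is convex, then $B$ contains an open halfspace whose boundary passes through $z_0$. So $\gamma(B)\ge ce^{-|z_0|^2}$, and (5) follows from $\mathbb Ee^{|Z|^2/5}\le C$. ∎

The last fact is a standard consequence of moment matching; see [26] for arguments of this kind.

**Lemma 4.** *There are an even $k=O(K^4\beta^{-4})$ and $\delta_0=\delta_0(K,\beta)>0$ with the following property. If $\nu$ is a finitely supported probability measure in dimension at most $K$ and $\|\mathbb E_\nu H^k\|\le\delta_0$, then $|\nu(B)-\gamma(B)|<\beta/2$ for every elementary set $B$.*

*Proof.* By taking complements, assume that $B$ is convex. For fixed $k$, the moments of $\nu$ up to order $k$ tend to the Gaussian moments as $\delta_0\to0$, uniformly in $\nu$. In particular we may assume $\mathbb E_\nu|z|^2\le2K$. Intersecting $B$ with the ball of radius $\rho=\sqrt{32K/\beta}$ then changes $\nu(B)-\gamma(B)$ by at most $\beta/16$. So assume that $B$ lies in this ball.

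Let $u=\beta/(64K)$, and set

$$g^+=(1-\operatorname{dist}(\cdot,B)/u)_+,\qquad g^-=\min(1,\operatorname{dist}(\cdot,B^c)/u).$$

Then $g^-\le\mathbf 1_B\le g^+$, and $\mathbb E_\gamma[g^+-g^-]\le\beta/8$ by (3). Both functions are $1/u$-Lipschitz and have Lebesgue integral at most $(2\rho+2)^K$. It remains to show that $|\mathbb E_\nu g^\pm-\mathbb E_\gamma g^\pm|\le\beta/4$.

Let $\zeta$ have independent coordinates with density proportional to $(\sin x/x)^4$. Each coordinate has variance $3/4$ and a characteristic function supported in $[-4,4]$. Put $\varrho=\beta u/(16\sqrt K)$. Convolving both measures with the law of $\varrho\zeta$ changes the difference of expectations by at most $2\varrho\sqrt K/u=\beta/8$.

By Fourier inversion, the two convolved densities differ everywhere by at most

$$(2/\varrho)^K\sup_{|\theta|\le\Omega}|\hat\nu(\theta)-\hat\gamma(\theta)|,\qquad \Omega=4\sqrt K/\varrho=O(K^2\beta^{-2}).$$

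Taylor's formula bounds the supremum by $2\Omega^k(k-1)!!/k!\le2(e\Omega^2/k)^{k/2}$, plus a term that vanishes with $\delta_0$. For even $k\ge e^3\Omega^2$ and small $\delta_0$, the supremum is thus at most $3e^{-k}$. Some such $k=O(K^4\beta^{-4})$ also satisfies $3e^{-k}(2/\varrho)^K(2\rho+2)^K\le\beta/8$. ∎

## B Joint Search Dynamics

*Proof of Lemma 1.* Given $J$, the variables $F$ and $F^\circ$ have the same second moment. The conditional difference of the two losses is therefore

$$2\,\mathbb E[YF\mid J]-2\,\mathbb E[Y\mid J]\,\mathbb E[F\mid J]=2\,\mathbb E[RR^\star\mid J].$$

By conditional independence, $\mathbb E[(Y-F^\circ)^2\mid J]\ge\operatorname{Var}(Y\mid J)+\operatorname{Var}(F\mid J)$. Take expectations. ∎

We now analyze Steps 3 and 4. A subset $B$ of a subspace $V$ is identified with the cylinder $\{x:\Pi_Vx\in B\}$.

**Lemma 5 (Random trimming).** *Let $V\subset U^\perp$ have dimension at most $K$, and let $B\subset V$ be elementary. Let $P$ be a probability measure on $U^\perp$ such that*

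$$|P(B)-\gamma(B)|\ge\beta,\qquad \frac{dP}{d\gamma}\le\frac1a\quad\text{for some }a\ge\max\{\varepsilon/128,\ \beta\gamma(B)\}.$$

*If $x_1,\dots,x_n$ are independent with law $P$, then with probability at least $c$, Steps 3 and 4 return a unit vector $\hat v\in U^\perp$ with $|\Pi_V\hat v|\ge c$.*

*Proof.* If $P(B)\le\gamma(B)-\beta$, then $\gamma(B)\ge\beta$ and $a\ge\beta^2$, and we replace $B$ by its complement. In all cases we now have

$$P(B)\ge\gamma(B)+\beta,\qquad a\ge\beta^2\gamma(B).$$

Also $\gamma(B)>0$, because $P$ has a density. Let $r=\operatorname{dist}(0,B)$. Call $B$ *near* if $r^2\le4K/\beta$, and *far* otherwise. With probability $1/2$, the algorithm draws $\ell=k$ in the near case and $\ell=2$ in the far case. We condition on this, and write $H=H^\ell$.

*(a) The points of $B$ are resilient.* Write $x=(z,y)$ with $z\in V$ and $y\perp V$. Expand a polynomial of degree at most $\ell$ in the product Hermite basis as $Q=\sum c_{\alpha\alpha'}h_\alpha(z)h_{\alpha'}(y)$. By Cauchy–Schwarz,

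$$\mathbb E_{y\sim\gamma}\,Q(z,y)^2=\sum_{\alpha'}\Big(\sum_\alpha c_{\alpha\alpha'}h_\alpha(z)\Big)^2\le\|Q\|_{L^2(\gamma)}^2\sum_{|\alpha|\le\ell}h_\alpha(z)^2\le C(1+|z|)^{2\ell}\|Q\|_{L^2(\gamma)}^2.$$

Since $dP/d\gamma\le1/(\beta^2\gamma(B))$, Lemma 3 shows that $\Sigma=\mathbb E_P[\mathbf 1_BHH^\top]$ has operator norm at most $C(1+r)^{2\ell}$.

Let $\mathcal G=\{i:x_i\in B\}$ and $\hat\Sigma=\frac1n\sum_{i\in\mathcal G}H(x_i)H(x_i)^\top$. By the choice of $n$, we have $\mathbb E_P\|H\|^4\le Cd^{2k}/\varepsilon\le n/8$. By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/8$:

$$\|\hat\Sigma-\Sigma\|_F\le1,\qquad \max_i\|H(x_i)\|^2\le n,\qquad \frac{\#\mathcal G}{n}\ge\gamma(B)+\frac{7\beta}8.$$

Fix a sample satisfying all three. By the first, there is $\Gamma=C(1+r)^\ell\ge1$ with $\|\hat\Sigma\|_{\rm op}\le\Gamma^2$. Cauchy–Schwarz then gives

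$$\|T(\omega)\|\le\Gamma\quad\text{for every }\omega\in[0,1]^n\text{ supported on }\mathcal G.\tag{6}$$

By the second, $O(n)$ Frank–Wolfe iterations on $\|T(\omega)\|^2$ reach the accuracy required in Step 3 [27]. Each linear subproblem is solved by sorting. We implement Step 3 with this fixed number of iterations.

*(b) Trimming keeps these points.* For the analysis only, let $\omega^\circ$ maximize

$$\Psi(\omega)=|\omega|-\frac{\beta}{8\Gamma}\|T(\omega)\|$$

over $[0,1]^n$, and put $q^\circ=|\omega^\circ|$. By (6), $\Psi(\omega^\circ)\ge\Psi(\mathbf 1_{\mathcal G})\ge3\beta/4$. Hence $q^\circ\ge3\beta/4$ and $\|T(\omega^\circ)\|\le8\Gamma/\beta$.

With probability $\beta/8$, the mass $q$ lies in $[q^\circ-\beta/8,\,q^\circ]$. Assume this, and let $\omega$ be the output of Step 3. Since $(q/q^\circ)\,\omega^\circ$ is feasible,

$$\|T(\omega)\|\le\|T(\omega^\circ)\|+1\le9\Gamma/\beta,\qquad \Psi(\omega)\ge\Psi(\omega^\circ)-\beta/4.\tag{7}$$

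Let $\omega'=(1-\omega)\mathbf 1_{\mathcal G}$ be the weight removed from $\mathcal G$. Then $\omega+\omega'\in[0,1]^n$, and (6) gives

$$\Psi(\omega^\circ)\ge\Psi(\omega+\omega')\ge\Psi(\omega)+|\omega'|-\beta/8.$$

Together with (7), this yields $|\omega'|\le3\beta/8$. Therefore

$$\frac1n\sum_{i\in\mathcal G}\omega_i\ge\gamma(B)+\frac\beta2.\tag{8}$$

*(c) The trimmed tensor sees $V$.* Let $z_i=\Pi_Vx_i$, and let $T_V$ be the restriction of $T(\omega)$ to $V$. We claim that $\|T_V\|\ge c\Gamma$.

In the near case, $\Gamma\le C$. By (8), the probability measure $\nu=\frac1{nq}\sum_i\omega_i\delta_{z_i}$ satisfies $\nu(B)\ge\gamma(B)+\beta/2$. Lemma 4 gives $\|T_V\|=q\,\|\mathbb E_\nu H^k\|\ge\beta\delta_0/2$.

In the far case, $\ell=2$ and $\Gamma\le Cr^2$. Taking the trace of the second-order part of $T_V$ and using (8), we get

$$\sqrt{2K}\,\|T_V\|\ge\frac1n\sum_i\omega_i\big(|z_i|^2-\dim V\big)\ge\frac{\beta r^2}2-K\ge\frac{\beta r^2}4.$$

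This proves the claim. With (7), it gives $\|T_V\|\ge c\,\|T(\omega)\|>0$.

*(d) Contraction.* We have $\|\Pi_V\mathbf T\|_F\ge\|T_V\|\ge c\|\mathbf T\|_F$. Since $\dim V\le K$, some unit vector $v\in V$ satisfies $|\mathbf T^\top v|\ge c\|\mathbf T\|_F$. The event $\langle v,\mathbf Tg\rangle\ge|\mathbf T^\top v|$ has probability greater than $0.15$. The event $|\mathbf Tg|>4\|\mathbf T\|_F$ has probability at most $1/16$. Hence $\langle v,\hat v\rangle\ge c$ with probability at least $0.08$. ∎

## C Approximation Guarantees for the Joint Search

*Proof of Proposition 1.* The predictor $\varphi(X_1)$ has loss $\lambda^2$. Write $\varphi=\sum a_jh_j$ and $\operatorname{sign}=\sum b_jh_j$. The first function is even and the second is odd. For a unit vector $w$, the minimal loss is therefore

$$\mathbb EY^2-\sum_{j\text{ even}}a_j^2w_1^{2j}-\lambda^2\sum_{j\text{ odd}}b_j^2w_2^{2j}.$$

At $e_2$ it equals $\operatorname{Var}\varphi(X_1)>1/20$. Its excess over this value is at least $\lambda^2(1-w_2^2)-w_1^4\ge(1-w_2^2)(\lambda^2-w_1^2)$. This is positive when $|w_1|<\lambda$ and $w\ne\pm e_2$. ∎

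### C.1 Proof of Theorem 1

Call $U$ *good* if $\mathcal L(U)\le(1+\mu)\mathcal L^\star+\varepsilon$, and *bad* otherwise. A good subspace satisfies $\mathcal L(U)\le(1+\mu)\mathrm{OPT}+3\varepsilon$. It suffices to find one, and then to replace $\varepsilon$ by $\varepsilon/3$.

Fix a matrix $W$ such that $U=\operatorname{col}(W)$ is bad. Let $\tau=c\varepsilon^2\le1$, with $c$ small, and let $D=W^\star-W$. Obtain $\tilde D$ from $D$ by setting to zero the singular values smaller than $\tau$. Define

$$V=\operatorname{col}(\tilde D),\qquad \tilde W=W+\tilde D,\qquad F=\varphi^\star\big(\tilde W^\top(\bar X+X_\perp)\big),\qquad R^\star=F-\mathbb E[F\mid J].$$

Given $J$, the vector $X_\perp$ is standard Gaussian in $U^\perp$. Since $\tilde W^\top X_\perp=\tilde D^\top X_\perp$, the variable $F$ depends on $X_\perp$ only through its projection on $V'=(I-\Pi)V$. Below, expectations involving $R$ are conditional on the learned link $\hat f$.

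**Lemma 6 (Positivity).** *With probability at least $1/2$ over Step 1,*

$$\mathbb E[RR^\star]\ge4\eta\,\sigma^2+\varepsilon/8,\qquad\text{where }\sigma^2=\mathbb E[R^2]+\mathbb E[(R^\star)^2].\tag{9}$$

*Proof.* Put $Z=W^{\star\top}X\sim\mathcal N(0,I_K)$. We have $\|W^\star-\tilde W\|_{\rm op}\le\tau$ and $\|\tilde W\|_{\rm op}\le2$. By (4),

$$\mathbb E\big|Z-\tilde W^\top(\bar X+X_\perp)\big|\le\tau\sqrt K+12K/\sqrt N.$$

By Lemma 2 and the choice of $\tau$ and $N$, it follows that $\mathbb E|F-\varphi^\star(Z)|\le\varepsilon/100$.

Define $F^\circ$ and $Z^\circ$ by replacing $X_\perp$ with a copy independent of $(X,Y)$. Then also $\mathbb E|F^\circ-\varphi^\star(Z^\circ)|\le\varepsilon/100$. For each value of the copy, $\varphi^\star(Z^\circ)$ is a translate of $\varphi^\star$ applied to $(\Pi W^\star)^\top X$. By (A1), its loss is at least $\mathcal L(U)$. The square loss is $4$-Lipschitz in the prediction on $[-1,1]$, so

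$$L_0:=\mathbb E(Y-F^\circ)^2\ge\mathcal L(U)-\frac\varepsilon{25},\qquad L_1:=\mathbb E(Y-F)^2\le\mathcal L^\star+\frac\varepsilon{25}.$$

As $U$ is bad, $L_0\ge(1+\mu)L_1+22\varepsilon/25$. Lemma 1 gives

$$\mathbb E[RR^\star]=\frac{L_0-L_1}2\ge\frac\mu4L_0+\frac{11\varepsilon}{50},\qquad L_0\ge\sigma^2-\mathbb E\big(\hat f(J)-\mathbb E[Y\mid J]\big)^2.$$

If a cell receives $n_j$ of the $n'$ samples of Step 1, its mean squared estimation error is at most $2/(n_j+1)$. This has expectation at most $2N^K/n'\le\varepsilon/8$. By Markov's inequality, $L_0\ge\sigma^2-\varepsilon/4$ with probability at least $1/2$. Since $\mu/4=4\eta$ and $11/50-1/16\ge1/8$, (9) follows. ∎

We next pass from real-valued residuals to sets.

**Lemma 7 (Selection).** *Assume (9). With probability at least $\eta^2$, Step 2 finishes within its batch and produces independent samples from a law $P$ that satisfies the hypotheses of Lemma 5 for the subspace $V'$.*

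*Proof.* Define $B_t=\{R^\star>t\}$ for $t>0$ and $B_t=\{R^\star\le t\}$ for $t<0$. Both residuals lie in $[-2,2]$, and all integrals below are over this interval. We have

$$R=\int\operatorname{sign}(s)\mathbf 1_{A_s}\,ds,\qquad R^2=2\int|s|\mathbf 1_{A_s}\,ds,$$

and likewise for $R^\star$. Put

$$a=\mathbb P(A_s\mid J),\qquad b=\mathbb P(B_t\mid J),\qquad \chi=\big|\operatorname{Cov}(\mathbf 1_{A_s},\mathbf 1_{B_t}\mid J)\big|\le\min(a,b).$$

Since $\mathbb E[R^\star\mid J]=0$, inequality (9) gives $\mathbb E\iint\chi\,ds\,dt\ge4\eta\sigma^2+\varepsilon/8$. We discard three sets of triples $(J,s,t)$.

- The triples with $|t|<\eta|s|$ contribute at most $\mathbb E\int2\eta|s|a\,ds=\eta\,\mathbb E[R^2]$. Those with $|s|<\eta|t|$ contribute at most $\eta\,\mathbb E[(R^\star)^2]$.
- On the remaining region, $\mathbb E\iint(a+b)\,ds\,dt\le\sigma^2/\eta$. The triples there with $\chi<\eta^2(a+b)$ thus contribute at most $\eta\sigma^2$.
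- The triples with $a<\varepsilon/128$ contribute at most $16\cdot\varepsilon/128=\varepsilon/8$.

The surviving triples contribute at least $2\eta\sigma^2$. Call $(J,s)$ *useful* if it extends to a surviving triple. On such triples $\chi\le a$ and $|t|\le|s|/\eta$, so

$$\mathbb E\int 2|s|\,a\,\mathbf 1\{(J,s)\text{ useful}\}\,ds\ge2\eta^2\sigma^2\ge2\eta^2\,\mathbb E[R^2].$$

Step 2 selects $(j,s)$ with density $2|s|\,a\,\mathbb P(J=j)/\mathbb E[R^2]$. The selected pair is therefore useful with probability at least $2\eta^2$.

Fix a useful pair and a corresponding $t$. Let $P$ be the law of $X_\perp$ given $\{J=j\}\cap A_s$. Then $dP/d\gamma\le1/a$ and $a\ge\varepsilon/128$. Affine preimages of elementary sets are elementary. By (A2), on the cell $j$ the event $B_t$ is thus a disjoint union of at most $p$ elementary cylinders over $V'$. The conditional covariance of $\mathbf 1_{A_s}$ with such a cylinder $B$ equals $a(P(B)-\gamma(B))$. Since $\chi\ge\eta^2(a+b)$, one of the cylinders satisfies

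$$a\,|P(B)-\gamma(B)|\ge\eta^2\big(a/p+\gamma(B)\big).$$

Hence $|P(B)-\gamma(B)|\ge\beta$ and $a\ge\eta^2\gamma(B)\ge\beta\gamma(B)$, as required.

It remains to count samples. By (9) and $\mathbb E[(R^\star)^2]\le1$, we have $\mathbb E[R^2]\ge\varepsilon^2/64$. A trial in the first loop of Step 2 is accepted with probability $\mathbb E[R^2]/8$. For a useful pair, a trial in the second loop is accepted with probability at least $N^{-K}\varepsilon/128$. The expected number of trials is at most $Cd^{2k}\varepsilon^{-4K-2}$, so the batch suffices with probability at least $1/2$. In rejection sampling, the number of trials is independent of the accepted values, so their law is unchanged. ∎

**Lemma 8 (Direction).** *There is $c_1>0$, depending only on $K,p,\mu$, such that $|\Pi_V\hat v|\ge c_1$ with probability at least $c_1$.*

*Proof.* Suppose first that some unit vector $u\in V$ has $|\Pi u|\ge1/2$. A uniform unit vector $\hat v$ of $U$ satisfies $\mathbb E\langle\hat v,u\rangle^2\ge1/(4K)$. So $\langle\hat v,u\rangle^2\ge1/(8K)$ with probability at least $1/(8K)$.

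Otherwise, $|(I-\Pi)u|\ge|u|/2$ for all $u\in V$. By Lemmas 6, 7 and 5, with probability at least $c$, Steps 1 to 4 return $\hat v\in U^\perp$ with $\langle\hat v,v\rangle\ge c$ for some unit vector $v\in V'$. Write $v=(I-\Pi)u$ with $u\in V$ and $|u|\le2$. Then $\langle\hat v,u\rangle=\langle\hat v,v\rangle$, so $|\Pi_V\hat v|\ge c/2$.

In either case, the algorithm takes the relevant branch with probability $1/2$. ∎

Put $G=D^\top D+\tau^2I_K$. Call the state $(W,S)$ *calibrated* if the singular values of $G^{-1/2}S$ lie in $[1/2,2]$.

**Lemma 9 (Contraction).** *Suppose that $(W,S)$ is calibrated and $\operatorname{col}(W)$ is bad. With probability at least $c_2=c_2(K,p,\mu)>0$, update (2) produces a calibrated state whose matrix $G'$ satisfies $\det G'\le(1-c_1^2/4)\det G$.*

*Proof.* Condition on a direction $\hat v$ with $|\Pi_V\hat v|\ge c_1$. Let $A=G^{-1/2}S$, $x=A\xi$ and $y=G^{-1/2}D^\top\hat v$. If $\varsigma_i$ and $u_i$ are the singular values and left singular vectors of $D$, then

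$$|y|^2=\sum_i\frac{\varsigma_i^2}{\varsigma_i^2+\tau^2}\langle u_i,\hat v\rangle^2\in\big[c_1^2/2,\ 1\big],$$

because $V$ is spanned by the $u_i$ with $\varsigma_i\ge\tau$. The new error is $D-\hat v(S\xi)^\top$. Expanding its Gram matrix gives

$$M:=G^{-1/2}G'G^{-1/2}=I-yy^\top+(x-y)(x-y)^\top.$$

At $x=y/2$ we have $M=I-\frac34yy^\top$. This matrix has spectrum in $[1/4,1]$ and determinant at most $1-3c_1^2/8$. By uniform continuity, there is $c_3>0$ such that $|x-y/2|\le c_3$ implies

$$\operatorname{spec}(M)\subset[1/5,2],\qquad \det M\le1-c_1^2/4.$$

This holds when $\xi$ lies in the ball of radius $c_3/2$ around $A^{-1}y/2$. The center has norm at most $1$, so the ball has probability at least $c$.

On this event, $A'=G'^{-1/2}S=(G'^{-1/2}G^{1/2})A$ has singular values in $[1/3,5]$, since the Gram matrix of the first factor is $M^{-1}$. With probability at least $c$, the independent matrix $\Xi$ satisfies $\|\Xi-A'^{-1}\|_{\rm op}\le1/10$. Then $\|G'^{-1/2}S\Xi-I\|_{\rm op}\le1/2$, so the new state is calibrated. ∎

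*Proof of Theorem 1.* The initial state is calibrated, since $G_0=(1+\tau^2)I_K$. Call a run *alive* at time $t$ if one of the following holds:

- one of $U_0,\dots,U_{t-1}$ is good;
- the state at time $t$ is calibrated and $\det G_t\le2^K(1-c_1^2/4)^t$.

Every run is alive at time $0$. By Lemma 9, a run that is alive at time $t$ and receives a fresh batch is alive at time $t+1$ with probability at least $c_2$. We always have $\det G_t\ge\tau^{2K}$. The second alternative is therefore impossible at $t_{\max}=\lceil C\log(1/\varepsilon)\rceil$, and a run alive at that time has visited a good subspace.

The runs share their data as follows. For each $t<t_{\max}$, draw a pool of $n_0=\lceil8c_2^{-1}\log(2t_{\max}/\delta)\rceil$ independent batches. At time $t$, each run uses a uniformly random batch from pool $t$. Let $\pi_t$ be the probability, given the pools, that a run is alive at time $t$. It depends only on the pools before time $t$.

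Condition on those pools. Then $\pi_{t+1}/\pi_t$ is at least the average, over the batches of pool $t$, of the probability that an alive run stays alive with that batch. These $n_0$ variables are independent, lie in $[0,1]$, and have mean at least $c_2$. By Chernoff's bound, $\pi_{t+1}\ge c_2\pi_t/2$ except with probability $e^{-c_2n_0/8}\le\delta/(2t_{\max})$.

With probability at least $1-\delta/2$, we thus have $\pi_{t_{\max}}\ge(c_2/2)^{t_{\max}}\ge\varepsilon^{C}$. The runs are independent given the pools. Among $\lceil\varepsilon^{-C}\log(2/\delta)\rceil$ runs, one visits a good subspace, except with further probability $\delta/2$.

The number of samples is

$$t_{\max}\,n_0\cdot Cd^{2k}\varepsilon^{-4K-2}\le Cd^{2k}\varepsilon^{-4K-3}\log(1/\delta).$$

Each round takes time polynomial in $d^k$ and the batch size. This gives the stated running time. ∎

### C.2 Proof of Theorem 2

Apply Theorem 1. On each listed subspace, run the fitting procedure of Section 5 with data independent of the search. With probability at least $1-2\delta$, one of the resulting predictors has loss at most $(1+\mu)\mathrm{OPT}+2\varepsilon$. All of them belong to the class.

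Let $n_1$ be their number. Return the predictor with the smallest empirical loss on $O(\varepsilon^{-2}\log(n_1/\delta))$ fresh samples. By Hoeffding's inequality, this adds at most $\varepsilon$ to the loss and $\delta$ to the failure probability. Dividing $\varepsilon$ and $\delta$ by $3$ completes the proof. ∎
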